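# From Small Graphs to Large Graphs: Eigenvalue Distributions Form an Uncomputable Set, Even with Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Barcode-based networks have been trained on small graphs to predict the eigenvalue distribution of the normalized Laplacian of larger graphs. We study how large the training graphs must be before they exhibit every possible target up to a given error. A finite size suffices by compactness. We prove that no computable function of the error bounds this size, even if the training graphs may carry arbitrary nonnegative weights. This follows from a general theorem: no effectively closed set of distributions contains the spectra of all simple graphs and only limits of spectra of symmetric nonnegative matrices of norm at most one. In particular, the symmetric nonnegative inverse eigenvalue problem has no algorithmic solution in its approximate, dimension-free form. The proof recovers permutations from eigenvalues using nonnegativity alone, and then applies the undecidability theorem behind the refutation of the Aldous–Lyons conjecture. We also show that networks with learned filtrations admit no computable size bound.

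**Keywords:** Graph spectra, size generalization, nonnegative inverse eigenvalue problem, persistent homology, undecidability

## 1. Introduction

Persistent homology turns a graph of any size into a barcode, and the input layer of Hofer et al. (2019) turns a barcode into a vector of fixed length. One network can therefore process graphs of all sizes. In their Section 6.6, Hofer et al. use this to predict histograms of normalized Laplacian eigenvalues, with the evaluation of graph generators in mind. They train on graphs with $10^3$ vertices, test on graphs up to fifty times larger, and ask whether such a transfer from small to large graphs is possible.

A prior question is independent of the architecture: *from which size on have all targets appeared?* For every accuracy, finitely many graphs represent all eigenvalue distributions. One would like to know how large they are.

Weights might be expected to help. A large graph could be replaced by a small weighted one, as in graph coarsening, and weighted spectra are very flexible. For instance, disjoint weighted edges approximate every symmetric distribution. With weights, the question becomes an asymptotic form of the *symmetric nonnegative inverse eigenvalue problem*, which asks which lists are spectra of symmetric matrices with nonnegative entries.

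**Contributions.** We prove that there is no computable function $n(k)$ such that the eigenvalue distribution of every simple graph is within $1/k$ of that of a weighted graph on at most $n(k)$ vertices. Our main result, Theorem 4, is stronger and covers every class between simple graphs and symmetric nonnegative matrices of norm at most one. It implies that approximate realizability of a distribution by such a matrix is undecidable, as is the validity of inequalities $\operatorname{tr}p(P)\ge0$. The main difficulty is that these matrices have no integrality and no degree bound, so all discrete structure must be forced by the spectrum. Finally, Theorem 18 gives a corresponding result for filtrations learned from vertex attributes, a direction proposed by Hofer et al. (2019).

**Organization.** Section 2 collects definitions and the external results we use. Section 3 discusses earlier work. Section 4 proves the main theorem, Section 5 derives its consequences, and Section 6 discusses its scope. The lemmas are proved in the appendix.

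## 2. Background

**Eigenvalue distributions.** All matrices whose spectra we consider are real and symmetric. We write $\mu_P$ for the uniform distribution on the eigenvalues of $P$, and compare distributions in the 1-Wasserstein distance $\mathrm w_1$. A weighted graph without isolated vertices has normalized Laplacian $I-P$, where $P=D^{-1/2}AD^{-1/2}$. We work with $P$, which is nonnegative and has norm one.

**Definition 1** *Let $\mathcal S$ be the closure of the set of $\mu_P$ arising from finite simple graphs. Let $\mathcal W$ be the closure of the set of $\mu_P$ over all symmetric nonnegative matrices $P$, of any order, with $\|P\|\le1$.*

Thus $\mathcal S\subseteq\mathcal W$. Both sets are compact, and direct sums show that they are convex.

**Computability.** A set of distributions is *effectively closed* if an algorithm lists rational open balls whose union is its complement. We use three standard facts about computably compact spaces, such as the distributions on a rational interval (see Weihrauch, 2000).

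- A computable sequence of non-strict inequalities between computable functions defines an effectively closed set.
- Computable images of effectively closed sets are effectively closed.
- Disjointness of two effectively closed sets is semidecidable.

**Subgroup tests.** Our source of undecidability is the following theorem.

**Theorem 2 (Bowen et al., 2024, 2025)** *From a Turing machine $\mathcal M$ one can compute a finitely generated free group, a finite subset $K$ of it, and a family $\mathcal A$ of subsets of $K$, with the following properties. Say that a point $x$ of an action* passes *if $\operatorname{Stab}(x)\cap K\in\mathcal A$.*

1. *If $\mathcal M$ halts, there is an action on a nonempty finite set in which every point passes.*
2. *Otherwise, the fraction of failing points is bounded away from zero over all finite actions.*

This combines Main Theorem II of the first paper with Theorem 1.1 of the second. We have merged the finitely many challenges of their test into one.

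**Matrices.** The notations $|B|$ and $B\le B'$ are entrywise, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use the following facts.

(F1) The norm of a nonnegative $B$ is its largest eigenvalue. If $|B'|\le B$, then $\|B'\|\le\|B\|$.

(F2) Deleting $k$ rows and the same columns changes the number of eigenvalues in a half-line by at most $k$. The $\ell_2$ distance between two ordered spectra is at most the Frobenius distance of the matrices.

(F3) Let a group of eigenvalues of $H$ be separated from the others by a gap $g$, and let $\|Q\|\le g/4$. The corresponding eigenvalues of $H+Q$ agree, up to $O(\|Q\|^2/g)$, with those of its compression to the eigenspace of the group (Mathias, 1998).

**Definition 3 (Dominated pair)** *A dominated pair $(B,B')$ consists of two symmetric matrices with $|B'|\le B$.*

Every closed walk has at least as much weight in $B$ as in $B'$. Hence $\operatorname{tr}B^k-\operatorname{tr}B'^k$ is a sum of nonnegative terms, one for each closed walk.

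## 3. Related work

**Estimating spectra and transferring across sizes.** The distribution of a *given* graph can be estimated to error $\varepsilon$ with $\exp(O(1/\varepsilon))$ queries (Cohen-Steiner et al., 2018). See Jin et al. (2023) and Peng et al. (2026) for lower bounds. Our result shows that there need not be a comparably small graph with that distribution. Yehudai et al. (2021) explain failures of size generalization by changes in local structure, and Levin and Chandrasekaran (2026) obtain positive results by sampling.

**Undecidability for graphs.** Inequalities between homomorphism densities are undecidable for graphs (Hatami and Norine, 2011) and for weighted graphs (Blekherman et al., 2022). For neighborhood statistics of sparse graphs, Csóka (2011) proved an exact undecidability result. Theorem 2, which builds on Ji et al. (2020), gives an approximate one. These results can inspect many kinds of subgraphs. A spectrum reveals only one number for each length, the total weight of the closed walks.

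**Inverse eigenvalue problems.** Classical sufficient conditions for the symmetric nonnegative problem are due to Fiedler (1974). For each fixed order the problem is decidable by quantifier elimination. Without symmetry, and allowing additional zero eigenvalues, Boyle and Handelman (1991) characterize the spectra of primitive matrices by explicit conditions. Johnson et al. (1996) show that symmetry is a real restriction. Borobia and Canogar (2017) prove NP-hardness for real lists, using vanishing traces to force a partition of the list. We borrow that idea in condition (D2) below.

Our building blocks are periodic Jacobi matrices (van Moerbeke, 1976), and Lemma 10 is an approximate form of the description of nonnegative idempotents by Flor (1969). We know of no earlier undecidability result for the spectra of nonnegative real matrices.

**Learned filtrations.** Filtration learning on graphs was introduced by Hofer et al. (2020). Immonen et al. (2023) characterize which attributed graphs it can distinguish.

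## 4. Encoding permutations in spectra

The goal of this section is the following result.

**Theorem 4 (Main theorem)** *There is no effectively closed set $\mathcal K$ with $\mathcal S\subseteq\mathcal K\subseteq\mathcal W$.*

**Motivation.** We first replace the test of Theorem 2 by a count of triangles. We then represent every vertex and every edge by a small matrix, and couple these matrices weakly. The eigenvalues split into narrow bands. The top band describes a nonnegative matrix $T$ of couplings, and the other bands give lower bounds on the entries of $T$. These bounds are tight only if $T$ is close to a $0/1$ incidence matrix.

A second, dominated matrix prevents the small matrices from imitating the bands by moving their own eigenvalues. In the last step, we pack both matrices into one simple graph.

Throughout, $\mathcal M$, $K$ and $\mathcal A$ are fixed.

### 4.1. From actions to triangles

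Let $W\supseteq K$ be a ball of positive radius around the identity in the free group. Put $q=|W^3|$ and $m=q+2$.

**Definition 5 (Types and configurations)** *A* type *is a vector $a\in\{1,\dots,q\}^{W^2}$ such that*

- *$\{w\in K:a_w=a_1\}\in\mathcal A$, and*
- *$a_{vw}=a_v$ whenever $v,w\in W$ and $a_w=a_1$.*

*Its* name *is $a_1$. Its* ports *are the numbers $a_w\ne a_1$ with $w\in W$. Let $d(a)$ count the ports. Let $t(a)$ count the ordered pairs of distinct ports of the form $(a_w,a_{vw})$ with $v,w\in W$.*

*Types $a,b$ are* compatible *if $b_1$ is a port of $a$, if $b_v=a_{vw}$ whenever $v,w\in W$ and $a_w=b_1$, and if the same holds with $a$ and $b$ exchanged.*

*A* configuration *is a nonempty finite simple graph with a type at each vertex, such that adjacent types are compatible and the neighbors of any vertex have distinct names.*

By compatibility, a vertex of type $a$ has at most $d(a)$ neighbors and at most $t(a)$ ordered pairs of adjacent neighbors. We call it *saturated* if both bounds are attained.

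**Lemma 6** *If $\mathcal M$ halts, there is a configuration in which every vertex is saturated and distinct vertices at distance at most three have distinct names. Otherwise, the fraction of unsaturated vertices is bounded away from zero over all configurations.*

**Proof** See Appendix A.1.

We view a configuration through its bipartite vertex–edge incidence graph. A *color* is a pair $c=(a,i)$, where $i$ is a port of $a$. There are two kinds of *labels*.

- A *vertex label* is a type $a$. It carries the colors $(a,i)$.
- An *edge label* is a compatible pair $\{a,b\}$. It carries $(a,b_1)$ and $(b,a_1)$.

We write $c\in u$ if the label $u$ carries $c$. Each color belongs to exactly one vertex label. A vertex label and an edge label share at most one color.

A probability vector $\pi$ on the labels is *balanced* if, for every color, the vertex label carrying it has the same mass as all edge labels carrying it together. Summing over vertex labels, put

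$$M_2=2\sum_a\pi_ad(a),\qquad M_4=2\sum_a\pi_a\big(d(a)^2+d(a)\big),\qquad M_6=2\sum_a\pi_a\big(d(a)^3+3d(a)^2+t(a)\big).$$

If a graph has degree matrix $D$ and adjacency matrix $A$, its incidence graph has $2\operatorname{tr}(D+A)^j$ closed walks of length $2j$. So for a saturated configuration with label frequencies $\pi$, the $M_k$ are spectral moments of the incidence graph.

### 4.2. From triangles to dominated pairs

Let $H$ be a nonnegative matrix with positive unit top eigenvector $\varphi_1$. Let $\varphi_c$ be a unit eigenvector for a simple eigenvalue $\theta_c$. We set

$$r_c(H)=\max_i\frac{|\varphi_c(i)|}{\varphi_1(i)} .$$

If a block $Q\ge0$ couples two such matrices $H$ and $\tilde H$, then

$$|\varphi_c^\top Q\tilde\varphi_c|\le r_c(H)\,r_c(\tilde H)\;\varphi_1^\top Q\tilde\varphi_1. \tag{1}$$

Equality holds if $Q$ has a single nonzero entry, placed where the two maxima are attained.

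**Definition 7 (Design)** *Let $L,C$ be positive integers and let $\zeta\in(0,1/4)$ be rational. A* design *assigns to each color $c$ numbers $w_c>0$ and $\theta_c\in(0,1)$, with the $\theta_c$ distinct. It assigns to each label $u$ a dominated pair $(H_u,H'_u)$ of order $m$, with spectra $(\Lambda_u,\Lambda'_u)$. All data are real algebraic. Writing $\mathcal H_u$ for the compact set of all dominated pairs with these spectra, we require the following.*

*(D1) Each of $\Lambda_u,\Lambda'_u$ consists of $m$ distinct numbers in $(0,1]$, and their power sums of orders $1,\dots,m-1$ agree. The list $\Lambda_u$ contains $1$ and the $\theta_c$ with $c\in u$. Its other entries, and all entries of $\Lambda'_u$, are* private*: they occur in no other list.*

*(D2) Let $\Sigma,\Sigma'$ be multisets of the same size, at most $m$, drawn from $\bigcup\Lambda_u$ and $\bigcup\Lambda'_u$ respectively. If $\Sigma$ contains $1$ exactly once and the power sums of orders $1,\dots,m-1$ agree, then $(\Sigma,\Sigma')=(\Lambda_u,\Lambda'_u)$ for some $u$.*

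*(D3) For each $(H,H')\in\mathcal H_u$ there are $\alpha_c\in[1/L,L]$, $c\in u$, with $\prod_c\alpha_c\ge1$ and $r_c(H)\le r_c(H_u)/\alpha_c$.*

*(D4) Let $u$ be a vertex label and $c\in u$. Then $w_c\ge10m(L+1)\,r_c(H)^2$ for all $(H,H')\in\mathcal H_u$. For every edge label $v\ni c$,*

$$1-\zeta\le \frac{w_c}{r_c(H_u)r_c(H_v)}\le1+\zeta .$$

*(D5) Every entry of the top eigenvector of $H_u$ has square at least $2m/C$.*

For a pair in $\mathcal H_u$, the power sums agree on every irreducible block of $H$, since their differences are nonnegative and add up to zero. By (D2), $H$ is therefore irreducible, and $r_c(H)$ is defined. The conditions are first-order statements over the reals, so they are decidable.

**Lemma 8** *There are $L,C$ such that a design exists for every $\zeta$.*

**Proof** See Appendix A.2.

Fix a design and a rational $\varepsilon\in(0,1/(2C)]$, and put $\rho=1+C\varepsilon$. Consider a balanced $\pi$ and a distribution $\nu$ on $[-C,C]$ with mean zero and

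$$(1-\zeta)^6M_k\le\int x^k\,d\nu\le(1+\zeta)^6M_k,\qquad k=2,4,6. \tag{2}$$

Set $\nu_1=\nu$, $\nu_{\theta_c}=\frac12(\delta_{-w_c}+\delta_{w_c})$, and $\nu_\theta=\delta_0$ for private $\theta$. Writing $\#$ for push-forward, define

$$\mu_{\pi,\nu}=\frac1m\sum_u\pi_u\sum_{\theta\in\Lambda_u}(\theta+\varepsilon x)_\#\nu_\theta,\qquad \mu'_\pi=\frac1m\sum_u\pi_u\sum_{\theta\in\Lambda'_u}\delta_\theta .$$

Let $\mathcal P_\varepsilon$ be the compact set of pairs $(\mu,\mu'_\pi)$, with $\mu$ on $[-\rho,\rho]$, such that $\mathrm w_1(\mu,\mu_{\pi,\nu})\le\varepsilon^{3/2}$ for some such $\pi,\nu$.

**Proposition 9** *Suppose that $\mathcal M$ halts and that $\varepsilon$ is below a threshold computable from the design. Then some dominated pair satisfies $(\mu_B,\mu_{B'})\in\mathcal P_\varepsilon$. Moreover, $B$ and $B'$ have equal diagonals, each row has at most $2m$ nonzero entries, and $B\psi\le\rho\psi$ for a vector $\psi$ with entries in $[C^{-1/2},1]$.*

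**Proof** Take the incidence graph of a saturated configuration, and give each node the pair belonging to its label. Let $H$ and $B'$ be the direct sums of the first and second matrices. Their diagonals agree by (D1).

Put $B=H+\varepsilon Q$, where $Q$ has one symmetric pair of entries for each incidence. For an incidence of color $c$, choose the entry so that both sides of (1) equal $w_c$.

The lists of two incident nodes share only $1$ and one $\theta_c$. Hence the compression of $Q$ to an eigenspace of $H$ is as follows.

- At a private eigenvalue it is zero.
- At $\theta_c$ it is $w_c$ times a signed perfect matching.
- At $1$ it is the incidence graph with weights in $[1-\zeta,1+\zeta]$, whose eigenvalue distribution $\nu$ satisfies (2).

By (F3), $\mathrm w_1(\mu_B,\mu_{\pi,\nu})=O(\varepsilon^2)$, with a constant computable from the design. Finally, let $\psi$ concatenate the top eigenvectors of the blocks. By (D5), $(Q\psi)_i/\psi_i\le2m/\psi_i^2\le C$. ■

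The converse rests on two lemmas about sequences of matrices.

**Lemma 10** *Let $E$ be symmetric and nonnegative of order $N$, with $\|E\|=O(1)$. Let $\Pi$ be an orthogonal projection of rank $n$ with $\|E-\Pi\|_F=o(n^{3/2}/N)$. Then there is a matrix $U$ with $n+o(n)$ nonnegative, disjointly supported unit columns such that $\|UU^\top-\Pi\|_F=o(\sqrt n)$.*

**Lemma 11** *Let $J$ be symmetric and nonnegative of order $O(n)$, with $\|J^2-I\|_F=o(\sqrt n)$. Then $J$ is within Frobenius distance $o(\sqrt n)$ of a symmetric $0/1$ matrix with at most one $1$ in each row and $o(n)$ zero rows.*

**Proof** See Appendices A.3 and A.4.

**Proposition 12** *Suppose that $\mathcal M$ does not halt, and fix $L,C$. If $\zeta$ is small enough, the following holds for every design and all sufficiently small $\varepsilon$. No member of $\mathcal P_\varepsilon$ is a limit of pairs $(\mu_B,\mu_{B'})$ with $|B'|\le B$ and $\|B\|\le\rho$.*

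**Proof** Consider a design for which such limits exist along a sequence $\varepsilon\to0$. Choose dominated pairs whose distributions are within $\varepsilon^{3/2}$ of a member of $\mathcal P_\varepsilon$. Write $mn$ for their order, and pass to a subsequence on which $(\pi,\nu)$ converges. In Steps 1–3, asymptotics refer to $\varepsilon\to0$. We have:

> $(\ast)$ Apart from $o(n)$ exceptions, the eigenvalues of $B$ and $B'$ have the form $\theta+\varepsilon x$ with $x$ bounded. Each $\theta$ occurs with the frequency prescribed by $\pi$, and its values $x$ have limiting distribution $\nu_\theta$.

By (F2), $(\ast)$ survives the deletion of $o(n)$ indices.

*Step 1: finding the blocks.* Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at least $1-2C\varepsilon$. Its rank is $n+o(n)$. Choose $j\to\infty$ with $j\varepsilon\to0$. Then $\|B^j\|\le1+o(1)$ and $\|B^j-\Pi\|_F=o(\sqrt n)$. Lemma 10 gives $U$ with $\|BU-U\|_F=o(\sqrt n)$.

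Let $p$ and $\tilde p$ be the monic polynomials with simple roots at $\bigcup\Lambda_u$ and $\bigcup\Lambda'_u$. Then $\|p(B)\|_F^2+\|\tilde p(B')\|_F^2=o(n)$. All $\nu_\theta$ have mean zero, so (D1) also gives $\operatorname{tr}(B^k-B'^k)=o(\varepsilon n)$ for $k<m$. After discarding $o(n)$ columns, every column $z$ of $U$ satisfies $\|Bz-z\|=o(1)$ and

$$\sum_{i\in\operatorname{supp}z}\Big(\|p(B)e_i\|^2+\|\tilde p(B')e_i\|^2+\frac1\varepsilon\sum_{k<m}(B^k-B'^k)_{ii}\Big)=o(1). \tag{3}$$

Take any sequence of these columns with supports of size at most $m$. Pass to a subsequence on which $z$ and the two submatrices on its support converge. Let $S$ be the support of the limit vector.

Since $B\ge0$ and $Bz-z\to0$, the part of each row in $S$ that leaves $S$ tends to zero in norm. The same holds for $B'$ by domination. By (3), the limit pair $(H,H')$ on $S$ satisfies $p(H)=0$ and $\tilde p(H')=0$, and $H^k,H'^k$ have equal diagonals for $k<m$. Also, $H$ fixes a positive vector, so $1$ is a simple eigenvalue of each irreducible block. Now (D2) shows that $|S|=m$ and that $(H,H')\in\mathcal H_u$ for some $u$.

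Thus all supports eventually have size at least $m$. There are $n-o(n)$ of them among $mn$ indices, so all but $o(n)$ have size exactly $m$. Call these *blocks* and delete all other indices.

Each block $x$ has a label $u$, and its pair $(H_x,H'_x)$ is within $o(1)$ of $\mathcal H_u$, uniformly in $x$. Write $B=H+Q$ and $B'=H'+Q'$, where $H,H'$ are the block diagonal parts. We have shown that $\|Q'\|_F\le\|Q\|_F=o(\sqrt n)$. The lists $\Lambda'_u$ are disjoint, so the label frequencies tend to $\pi$.

*Step 2: the coupling is $O(\varepsilon)$.* Let $\lambda_x$ be the top eigenvalue of $H_x$. Let the columns of $\Phi$ be the top eigenvectors of the blocks; their entries are bounded below on their blocks. Put

$$d_x=1+2C\varepsilon-\lambda_x,\qquad D=\operatorname{diag}(d_x),\qquad Z=D^{-1/2}\Phi^\top Q\Phi D^{-1/2}.$$

Here $0<d_x=o(1)$. The matrix $Z$ is nonnegative with zero diagonal, and $B\preceq\rho I$ gives $Z\preceq I$. By (F1), $\|Z\|\le1$. Each entry of $Q$ is at most a constant times the corresponding entry of $\Phi^\top Q\Phi$. Extending $D$ to be constant on blocks, we obtain

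$$\|D^{-1/2}QD^{-1/2}\|=O(1). \tag{4}$$

Let $Y=\{x:d_x>20C\varepsilon\}$. The restriction of $Z$ to $Y$ has trace zero and norm at most one, so at least $|Y|/3$ of its eigenvalues are at most $1/2$.

Consider $z=\Phi f+g$, where $D^{1/2}f$ is supported on $Y$ and lies in the span of these eigenvectors, and $g$ is orthogonal to the columns of $\Phi$. Let $\kappa>0$ bound the gap below the top eigenvalue of every block. By (4),

$$\langle z,((1+2C\varepsilon)I-B)z\rangle\ge\tfrac12\|D^{1/2}f\|^2+(\kappa-o(1))\|g\|^2-o(1)\|D^{1/2}f\|\,\|g\|\ge5C\varepsilon\|z\|^2 .$$

These vectors form a subspace of codimension at most $n-|Y|/3$. But $B$ has $n-o(n)$ eigenvalues that are at least $1-2C\varepsilon$. Hence $|Y|=o(n)$. After deleting these blocks, (4) gives $\|Q'\|\le\|Q\|=O(\varepsilon)$.

*Step 3: the block eigenvalues do not move.* Write the eigenvalue of $H_x$ or $H'_x$ near $\theta$ as $\theta+\varepsilon V_{x,\theta}$. Let $T_\theta$ be the compression of $(B-\theta I)/\varepsilon$, or of $(B'-\theta I)/\varepsilon$, to the corresponding block eigenvectors. Its diagonal is $(V_{x,\theta})_x$, and its off-diagonal part has bounded norm.

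By (F3) and $(\ast)$, the eigenvalues of $T_\theta$ have limiting distribution $\nu_\theta$, up to $o(n)$ exceptions. Hence all but $o(n)$ of the $V_{x,\theta}$ are bounded. Delete the exceptional blocks. Now every $T_\theta$ has bounded norm, so its moments converge as well.

For private $\theta$ this gives $\|T_\theta\|_F^2=o(n)$. After another deletion, $V_{x,\theta}=o(1)$ for all private $\theta$. By (3), $\operatorname{tr}(H_x^k-H_x'^k)=o(\varepsilon)$ for $k<m$, and therefore

$$\sum_{\theta\in\Lambda_u\text{ not private}}\theta^{k-1}V_{x,\theta}=o(1),\qquad k=1,\dots,m-1 .$$

This Vandermonde system has at most $m-1$ unknowns. So all $V_{x,\theta}=o(1)$.

Let $T$ be the off-diagonal part of $T_1$, and let $O_c$ be that of $T_{\theta_c}/w_c$. Then $T\ge0$, and $\|T\|\le C+1$ by (F1) and $B\preceq\rho I$. The moments of $T$ tend to those of $\nu$, and $\|O_c^2-I\|_F^2=o(n)$.

Take $\alpha_c(x)$ from (D3) for a member of $\mathcal H_u$ nearest to the pair of $x$. For small $\varepsilon$, (1) and (D4) give

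$$T(x,y)\ge(1-2\zeta)\,\alpha_c(x)\alpha_c(y)\,|O_c(x,y)|\quad\text{for a vertex block and an edge block}, \tag{5}$$

$$T(x,y)\ge5m(L+1)\,|O_c(x,y)|\quad\text{for two vertex blocks}. \tag{6}$$

*Step 4: the coupling is an incidence graph.* If the proposition fails, Steps 1–3 apply to designs with $\zeta\to0$. For each of them, take $\varepsilon$ so small that the errors above also vanish along this sequence. From now on, asymptotics refer to $\zeta\to0$.

Let $k_x$ be the number of colors of block $x$, and let $e=\sum_xk_x$. By (2) and balance,

$$\operatorname{tr}T^2=e+o(n),\qquad\operatorname{tr}T^4=e+2\sum_xk_x(k_x-1)+o(n). \tag{7}$$

Let $F_c$ be $|O_c|$ restricted to vertex–edge pairs, and put $F=\sum_cF_c$. The $F_c$ have disjoint supports. Let $h$ be the sum of the squared entries of all $O_c$ on vertex–vertex pairs.

The squared row norms of $O_c$ equal one, up to a total error $o(n)$. By balance, the squared entries on edge–edge pairs therefore sum to $h+o(n)$, and $\|F\|_F^2=e-2h+o(n)$.

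Apply (5) with $\alpha\alpha'\ge1+\log\alpha+\log\alpha'$. Since $\sum_{c}\log\alpha_c(x)\ge0$ and $|\log\alpha_c(x)|\le L$,

$$\langle T,F\rangle\ge\|F\|_F^2+2\sum_{x,c}\log\alpha_c(x)\,(F_c^2)_{xx}-o(n)\ge e-2h-4Lh-o(n).$$

Together with (6) and (7), this yields

$$25m(L+1)^2h\le\|T-F\|_F^2\le(2+8L)h+o(n).$$

Hence $h=o(n)$ and $\|T-F\|_F^2=o(n)$. By (5) and (F1), $\|F\|=O(1)$, so $\operatorname{tr}F^4=\operatorname{tr}T^4+o(n)$. By nonnegativity,

$$\operatorname{tr}F^4\ge\sum_c\operatorname{tr}F_c^4+2\sum_{c\ne c'}\sum_x(F_c^2)_{xx}(F_{c'}^2)_{xx}\ge\sum_c\operatorname{tr}F_c^4+2\sum_xk_x(k_x-1)-o(n).$$

Comparison with (7) gives $\sum_c\operatorname{tr}F_c^4\le e+o(n)$.

Regard $F_c$ as a matrix on the blocks carrying $c$. The orders of these matrices sum to $e$, and $\sum_c\operatorname{tr}F_c^2=e+o(n)$. Hence $\sum_c\|F_c^2-I\|_F^2=o(n)$. By Lemma 11, each $F_c$ is close to an almost perfect matching between the vertex blocks and the edge blocks carrying $c$.

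Discard the $o(n)$ edge blocks that are not matched twice. What remains is the incidence graph of a configuration on $\Omega(n)$ vertices, in which all but $o(n)$ ports are used. Its adjacency matrix has bounded norm and is within $o(\sqrt n)$ of $T$. It therefore has $nM_6+o(n)$ closed walks of length six.

It follows that the number of ordered triangles in the configuration is within $o(n)$ of the sum of the bounds $t(a)$ over its vertices. So all but $o(n)$ vertices are saturated, contradicting Lemma 6. ■

### 4.3. From dominated pairs to graphs

Fix a design and $\varepsilon$. For a large integer $\ell$, put $\delta=\ell^{-3/2}$ and $g(x)=1+\delta(x-\rho)$. Let $\mathcal T_\ell$ be the set of distributions

$$\eta\,g_\#\mu+\eta\,(-g)_\#\mu'+(1-2\eta)\,\omega$$

such that

- $1/(2\ell)\le\eta\le1/2$,
- $\omega$ is supported on $[-\ell^{-4/5},\ell^{-4/5}]$, and
- $\mu,\mu'$ are supported on $[-2,\rho]$ and lie within $\ell^{-1/4}$ of the two components of a member of $\mathcal P_\varepsilon$.

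The set $\mathcal T_\ell$ is effectively closed, uniformly in the design, $\varepsilon$ and $\ell$.

**Proposition 13** *Under the assumptions of Proposition 9, $\mathcal T_\ell$ meets $\mathcal S$ for all $\ell$ above a threshold computable from the design and $\varepsilon$.*

**Proof** Take $B,B',\psi$ from Proposition 9. Replace each index $i$ by a complete bipartite graph with sides $V_i^+,V_i^-$ of size $\lceil\ell\psi_i\rceil$. For $i\ne j$ and signs $\sigma,\tau$, insert

$$\big\lfloor\sqrt\ell\,\psi_i\psi_j(B_{ij}-\sigma\tau B'_{ij})/2\big\rfloor$$

edges between $V_i^\sigma$ and $V_j^\tau$. Join $\lfloor\sqrt\ell\,\psi_i(\rho\psi-B\psi)_i\rfloor$ vertices of each side $V_i^\sigma$ to one extra vertex, which is omitted if unused. Each side is left by $\sqrt\ell\,\psi_i^2(\rho-B_{ii})+O(1)$ edges, and we give them distinct endpoints in that side.

Let $P$ be the normalized adjacency matrix with the row and column of the extra vertex removed. Many copies of the graph can share that vertex, so $\mu_P\in\mathcal S$ by (F2).

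In norm, $P$ is within $O(1/\ell)$ of the normalized adjacency matrix of the disjoint complete bipartite graphs, whose eigenvalues are $0$ and $\pm1$. For the normalized indicators $z_i^\sigma$ of the sides and $i\ne j$,

$$\langle z_i^+,Pz_i^-\rangle=1+\delta(B_{ii}-\rho)+O(\ell^{-2}),\qquad\langle z_i^\sigma,Pz_j^\tau\rangle=\tfrac\delta2(B_{ij}-\sigma\tau B'_{ij})+O(\ell^{-2}).$$

Also $\langle z_i^\sigma,Pz_i^\sigma\rangle=0$, and only $O(1)$ of these entries are nonzero in each row.

The compressions of $P$ to the vectors $(z_i^+\pm z_i^-)/\sqrt2$ are thus $g(B)$ and $-g(B')$, up to $O(\ell^{-2})$. By (F3), they give the eigenvalues near $\pm1$ up to $O(\ell^{-2})=O(\delta\ell^{-1/2})$. All other eigenvalues are $O(1/\ell)$. The constants are computable, and $\mu_P\in\mathcal T_\ell$ for large $\ell$. ■

**Proposition 14** *If $\mathcal T_\ell$ meets $\mathcal W$ for infinitely many $\ell$, then some member of $\mathcal P_\varepsilon$ is a limit of pairs $(\mu_B,\mu_{B'})$ with $|B'|\le B$ and $\|B\|\le\rho$.*

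**Proof** For each such $\ell$, choose $P\ge0$ of order $N$, with $\|P\|\le1$ and $\mu_P$ within $\ell^{-10}$ of $\mathcal T_\ell$. Put $n=\eta N$. Along a subsequence, the associated pairs of distributions converge to some $(\mu,\mu')\in\mathcal P_\varepsilon$.

Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue of modulus above $1/2$. Its rank is $2n+o(n)$, and

$$\|P^2-\Pi\|_F^2=O(n\delta^2+N\ell^{-16/5})=o(n/\ell^2),\qquad\|P(I-\Pi)\|_F^2=o(n).$$

Since $N\le2\ell n$, Lemma 10 applies to $P^2$ and gives $U$. The matrices $R_j=U^\top P^jU$ are nonnegative and have norm at most one. Uniformly in $j\ge1$,

$$\|UR_jU^\top-P^j\|_F=o(\sqrt n). \tag{8}$$

In particular, $\|R_1^2-I\|_F=o(\sqrt n)$, and $\operatorname{tr}R_1=o(n)$ by (F2). Apply Lemma 11 and discard $o(n)$ columns of $U$. Then $R_1$ is within $o(\sqrt n)$ of the matrix $J$ of an involution $x\mapsto\bar x$ without fixed points.

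Fix $\tau>0$ and take even $j$ with $j\delta\to\tau$. The compressions of $R=R_j$ to the two eigenspaces of $J$ have entries

$$R^\pm_{xy}=\tfrac12\big(R_{xy}+R_{\bar x\bar y}\big)\pm\tfrac12\big(R_{x\bar y}+R_{\bar xy}\big).$$

So $|R^-|\le R^+$. By (8), $U(I\pm J)R(I\pm J)U^\top$ is within $o(\sqrt n)$ of $(\Pi\pm P)P^j(\Pi\pm P)$. By (F2), the eigenvalue distributions of $R^+$ and $R^-$ converge to the images of $\mu$ and $\mu'$ under $x\mapsto e^{\tau(x-\rho)}$.

Put

$$B=\rho I+(R^+-I)/\tau,\qquad B'=\rho I+(R^--I)/\tau .$$

Their limiting distributions are the images of $\mu,\mu'$ under $x\mapsto\rho+(e^{\tau(x-\rho)}-1)/\tau$. This function is at least $x$, and $\mu'$ is supported on finitely many positive numbers. As $\|B'\|$ is bounded for fixed $\tau$, all but $o(n)$ diagonal entries of $B'$ are positive. Delete the other indices.

Now $|B'|\le B$. Since $B\preceq\rho I$, (F1) gives $\|B\|\le\rho$. Letting $\tau\to0$ completes the proof. ■

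### 4.4. Proof of the main theorem

Suppose that $\mathcal K$ is effectively closed and $\mathcal S\subseteq\mathcal K\subseteq\mathcal W$. Given $\mathcal M$, enumerate all designs and all $\varepsilon,\ell$ that respect the thresholds of Propositions 9 and 13. Run the tests for $\mathcal T_\ell\cap\mathcal K=\emptyset$ in parallel.

If $\mathcal M$ halts, every such $\mathcal T_\ell$ meets $\mathcal S$, and no test succeeds. If $\mathcal M$ does not halt, Lemma 8 and Proposition 12 give a design and an $\varepsilon$ for which the conclusion of Proposition 14 fails. Then $\mathcal T_\ell\cap\mathcal W=\emptyset$ for large $\ell$, and some test succeeds.

Non-halting would thus be semidecidable, which is false. ■

## 5. From theory to learning

### 5.1. The size of the training graphs

Let $\mathcal W_n$ be the closed convex hull of the distributions $\mu_P$ with $P\ge0$, $\|P\|\le1$ and order at most $n$. It contains the distributions of all weighted graphs on at most $n$ vertices, and all their averages.

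**Corollary 15** *Let $n(k)$ be the least $n$ such that the eigenvalue distribution of every simple graph is within $1/k$ of $\mathcal W_n$. Then $n(k)$ is finite, and no computable function bounds it from above.*

**Proof** Finiteness follows from compactness of $\mathcal S$. The distance to $\mathcal W_n$ is computable, using finite nets of rational matrices and rational mixtures. If $f\ge n$ were computable, the set

$$\{\mu:\ \mathrm w_1(\mu,\mathcal W_{f(k)})\le1/k\ \text{ for all }k\}$$

would contradict Theorem 4. ■

The same holds for histograms, the targets used by Hofer et al. (2019). Indeed, if two histograms with $k$ equal bins have intersection at least $1-1/k$, the underlying distributions are within $4/k$. Consequently, a predictor that outputs averages of training targets, such as a nearest-neighbor rule, needs training graphs of uncomputable size to be uniformly accurate. This is true for any choice of features.

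### 5.2. The inverse eigenvalue problem

**Corollary 16** *Let $\mathcal C$ be a class of symmetric nonnegative matrices of norm at most one that contains the normalized adjacency matrices of simple graphs. The following problems are undecidable.*

1. *Given a finitely supported rational distribution $\mu$ and a rational $r>0$, is there $P\in\mathcal C$ with $\mathrm w_1(\mu_P,\mu)<r$?*
2. *Given an integer polynomial $p$, is $\operatorname{tr}p(P)\ge0$ for all $P\in\mathcal C$?*

**Proof** An algorithm for the first problem would list the rational balls that miss the closure of $\{\mu_P:P\in\mathcal C\}$. An algorithm for the second would list the valid inequalities $\int p\,d\mu\ge0$. By separation and polynomial approximation, these define the closed convex hull of the same set. Both sets lie between $\mathcal S$ and $\mathcal W$, contradicting Theorem 4. ■

### 5.3. Learned filtrations

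Lemma 6 also applies directly to barcodes. Let the vertices of a graph $G=(V,E)$ carry attributes from a finite set. A function $f$ from attributes to $\{0,1,2\}$ defines a filtration, with edges taking the larger value of their endpoints. Let $\mathcal D(G,f)$ be its $0$-dimensional barcode, with essential bars ending at $2$.

Fix a structure element $s$, that is, a continuous function vanishing on the diagonal, with $s(0,2)=1$ and $s(0,1)=s(1,2)=0$.

**Definition 17 (Barcode network)** *A barcode network consists of finitely many such functions $f_j$ and rational numbers $b,b_j$. Its output is*

$$\mathcal N(G)=b+\frac1{|V|}\sum_jb_j\sum_{x\in\mathcal D(G,f_j)}s(x).$$

**Theorem 18** *There is no computable function $n(\mathcal N,q,k)$ such that every output of $\mathcal N$ on an attributed graph of maximum degree at most $q$ is within $1/k$ of its output on such a graph with at most $n(\mathcal N,q,k)$ vertices.*

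**Proof** Use types as attributes, and let $N_i$ be the set of types with name $i$. For sets of types $S\subseteq T$, let $\beta(S,T)$ count the components of the induced subgraph $G[T]$ that contain a type in $S$. Put $\beta(S)=\beta(S,S)$.

Take $f=0$ on $S$, $f=1$ on $T\setminus S$, and $f=2$ elsewhere. Then $\beta(S,T)$ is the sum of $s$ over $\mathcal D(G,f)$. So we can compute a network with

$$\begin{aligned}|V|\,\mathcal N(G)={}&\Big[|V|-\sum_i\beta(N_i)\Big]+\sum_{i,j,k}\big[\beta(N_i)-\beta(N_i,N_i\cup N_j\cup N_k)\big]\\&+\sum_{a\ne b\text{ incompatible}}\big[\beta(\{a\})+\beta(\{b\})-\beta(\{a,b\})\big]\\&+\sum_a\sum_{j\text{ port of }a}\big[\beta(\{a\}\cup N_j)-\beta(N_j,\{a\}\cup N_j)\big].\end{aligned}$$

Every bracket is nonnegative. In order, the four kinds detect:

1. adjacent vertices with equal names;
2. vertices with equal names joined by a path that uses at most three names;
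3. adjacent incompatible types;
4. unused ports.

At most twice as many vertices as the first bracket have a neighbor with their own name. Among the remaining vertices, each other violation affects at most twice as many as its bracket.

If $\mathcal M$ halts, the configuration of Lemma 6 has output zero, since any three names induce components with at most three vertices, all with different names.

Conversely, suppose that $\mathcal N(G)\to0$ along a sequence. Deleting the $o(|V|)$ affected vertices leaves a configuration. Let $x$, of type $a$, be at distance more than two from the deleted vertices. All its ports are used. If $(j,k)$ is counted by $t(a)$, then the $j$-neighbor of $x$ has port $k$. Its $k$-neighbor equals that of $x$, since there is no violation of the second kind. So $x$ is saturated, and $\mathcal M$ halts by Lemma 6.

Hence $\inf_G\mathcal N(G)>0$ exactly when $\mathcal M$ does not halt. A computable size bound would make this condition semidecidable. ■

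## 6. Discussion

**Spectra.** The eigenvalue distribution of one graph is cheap to estimate, but the set of all such distributions cannot be described algorithmically. Allowing real weights does not change this. In particular, no computably enumerable family of trace inequalities characterizes the asymptotic spectra of symmetric nonnegative matrices of norm at most one.

**Scope.** Our results concern the worst case as the error tends to zero. They are consistent with good predictions on a particular data set at a fixed resolution, as reported by Hofer et al. (2019). They show that an effective guarantee based on small graphs covering the targets must restrict the graphs.

**Open problems.** We do not know whether it is decidable if some number of repetitions of a given list is *exactly* the spectrum of a symmetric nonnegative matrix. Our proof uses symmetry throughout, and the nonsymmetric analogue of Theorem 4 remains open. Finally, Theorem 18 uses many filtrations, and we do not know how few suffice.

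## Appendix A. Proofs

### A.1. Proof of Lemma 6

Suppose that every point of a finite action passes. Greedy coloring gives names $\chi(x)\in\{1,\dots,q\}$ with $\chi(wx)\ne\chi(x)$ whenever $w\in W^3$ and $wx\ne x$. Give $x$ the type $(\chi(wx))_{w\in W^2}$, and join it to every $wx\ne x$ with $w\in W$. This is a configuration in which all ports are used and names are distinct within distance three.

Let $(a_w,a_{vw})$ be distinct ports of $x$, with $a_{vw}=a_{w'}$ and $w'\in W$. Then $vwx=w'x$ by the choice of $\chi$, so the two neighbors are adjacent. Thus $x$ is saturated.

Conversely, take configurations in which the fraction of unsaturated vertices tends to zero. For a saturated $x$ of type $a$ and $w\in W$, let $w\cdot x$ be $x$ if $a_w=a_1$, and the neighbor named $a_w$ otherwise. If $x$ and its neighbors are saturated, we claim that

$$v\cdot(w\cdot x)=(vw)\cdot x\qquad\text{whenever }v,w,vw\in W .$$

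If $a_w=a_1$, this follows from the definition of a type. Otherwise, both sides have name $a_{vw}$ by compatibility. If this name is $a_1$ or $a_w$, both sides equal $x$ or $w\cdot x$, respectively. In the remaining case, $(a_w,a_{vw})$ is counted by $t(a)$, and the corresponding triangle gives the claim.

For a generator $w$, the claim with $v=w^{-1}$ shows that $x\mapsto w\cdot x$ is injective on these vertices. Ext it to a permutation of all vertices. By induction on word length, the resulting action agrees with $w\cdot x$ for all $w\in W$, outside a bounded neighborhood of the unsaturated vertices. There, $\operatorname{Stab}(x)\cap K=\{w\in K:a_w=a_1\}\in\mathcal A$.

Degrees are at most $q$, so the failing fraction tends to zero. By Theorem 2, $\mathcal M$ halts. ■

### A.2. Proof of Lemma 8

Let $\Lambda=(1,\theta_1,\dots,\theta_{m-1})$ range over a small open box around a strictly decreasing positive list, and let $p_\Lambda$ be the monic polynomial with these roots. For small $\gamma>0$, the roots $\Lambda'$ of $p_\Lambda+\gamma$ are distinct and lie in $(0,1)$. By Newton's identities, the power sums of $\Lambda$ and $\Lambda'$ agree in orders below $m$ and differ by $m\gamma$ in order $m$.

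Let $\mathcal H(\Lambda,\gamma)$ be the compact set of dominated pairs with these spectra. Write $r_i$ for the ratio belonging to $\theta_i$. The constants $c_0,c_1,c_2$ below do not depend on $\Lambda$ or $\gamma$.

*An upper bound.* For a pair in $\mathcal H(\Lambda,\gamma)$, closed walks shorter than $m$ have equal weights in $H$ and $H'$. So do closed walks of length $m$ with a repeated vertex. Hence some Hamiltonian cycle has weight at least $m\gamma/(2\cdot m!)$ in $H$.

The nonnegative top eigenvector satisfies $\varphi_1(i)\ge H_{ij}\varphi_1(j)$. Apply this along both arcs of the cycle from a largest entry to $i$, and multiply. We get

$$\varphi_1(i)^2\ge\frac{\gamma}{2\cdot m!},\qquad\text{and so}\qquad r_i(H)\le c_1\gamma^{-1/2}. \tag{9}$$

*A matching example.* Take a cycle on $0,\dots,m-1$. Give a small fixed weight $t$ to the edges not incident to $0$, and weight $(\gamma/(4t^{m-2}))^{1/2}$ to the other two. By the implicit function theorem, a diagonal close to $\Lambda$ gives a matrix $H$ with spectrum $\Lambda$.

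Negating one edge adds four times the product of the edge weights, which is $\gamma$, to the characteristic polynomial. This gives a pair in $\mathcal H(\Lambda,\gamma)$.

The top eigenvector of $H$ is $e_0+O(\sqrt\gamma)$, and the other eigenvectors are orthogonal to it. Hence $r_i(H)\ge c_0\gamma^{-1/2}$ for all $i\ge1$.

*Conditions (D3)–(D5).* For $J\subseteq\{1,\dots,m-1\}$, choose a pair in $\mathcal H(\Lambda,\gamma)$ that maximizes $\prod_{i\in J}r_i$, and call its first matrix $H_J(\Lambda,\gamma)$. The two bounds give $r_i(H_J)\ge c_2\gamma^{-1/2}$ for $i\in J$.

Fix $L\ge(c_1/c_2)^m$. For any other pair, the quotients $r_i(H_J)/r_i(H)$ with $i\in J$ have product at least one, and each is at least $L^{-1/m}$. Truncating them at $L$ gives the numbers required in (D3).

The maximizers can be chosen semialgebraically in $(\Lambda,\gamma)$, and are then continuous on a dense open set (Bochnak et al., 1998). Choose $\Lambda^*,\gamma_V,\gamma_E$ such that all of them are continuous at $(\Lambda^*,\gamma_V)$ and $(\Lambda^*,\gamma_E)$, and

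$$c_2^2\sqrt{\gamma_V/\gamma_E}>10m(L+1)\,c_1^2 .$$

Give every label $u$ a list $\Lambda_u$ close to $\Lambda^*$. If $u$ carries $c=(a,i)$, its $i$-th entry is a parameter $\theta_c$, shared by all labels carrying $c$. Let $J(u)$ be the set of these positions. The other entries, except $1$, are independent parameters.

Take independent parameters $\gamma_u$, close to $\gamma_V$ for vertex labels and to $\gamma_E$ for edge labels. Put $H_u=H_{J(u)}(\Lambda_u,\gamma_u)$.

Every edge label carrying $c=(a,i)$ has the same set of positions, $\{i,a_1\}$. With $u$ the vertex label of $c$, set

$$w_c=r_c(H_u)\;r_i\big(H_{\{i,a_1\}}(\Lambda^*,\gamma_E)\big).$$

If the parameters range over a small enough open box, (D4) holds by continuity and the choice of $\gamma_V/\gamma_E$. By (9), (D5) holds with $C$ independent of $\zeta$.

*Conditions (D1) and (D2).* The required distinctness holds on a dense open subset of the box. For (D2), there are finitely many choices of multiplicities for $\Sigma,\Sigma'$, and the power sum equations are analytic in the parameters. It suffices to identify the choices for which they hold identically.

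Let $n_\theta$ be the multiplicity in $\Sigma'$ of $\theta\in\Lambda'_u$. Differentiating in $\gamma_u$ gives

$$\sum_{\theta\in\Lambda'_u}n_\theta\,\frac{\theta^{k-1}}{p'_{\Lambda_u}(\theta)}=0,\qquad k=1,\dots,m-1 .$$

By Lagrange interpolation, the kernel of the matrix $(\theta^{k-1})_{k,\theta}$ is spanned by $(1/p'_{\Lambda_u}(\theta))_\theta$. So $n_\theta$ is constant on each $\Lambda'_u$. As $1\le|\Sigma'|\le m$, we get $\Sigma'=\Lambda'_u$ for a single $u$.

The first power sum now says that $\Sigma$ and $\Lambda_u$ have the same sum identically in the independent parameters. Hence $\Sigma=\Lambda_u$.

Thus (D1) and (D2) hold on a dense open subset of the box. Since all conditions are first-order, a design with real algebraic data exists. ■

### A.3. Proof of Lemma 10

Put $\Delta=E-\Pi$, $R=E^2-E$ and $Z=|R|E+E|R|$. Both $\|R\|_F$ and $\|Z\|_F$ are $O(\|\Delta\|_F)$. Give index $x$ the mass $m_x=\Pi_{xx}$, so that the total mass is $n$.

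Choose $h=o(n/N)$ with $\|\Delta\|_F=o(h\sqrt n)$, and let $\xi\to0$ slowly. Call $x$ *regular* if $m_x\ge h$ and $\|\Delta e_x\|\le\xi m_x$. The other indices have mass at most $hN+\|\Delta\|_F^2/(\xi^2h)=o(n)$. For regular $x$, both $E_{xx}$ and $\|Ee_x\|^2$ equal $(1+o(1))m_x$.

For regular $x,y$, let

$$t=E_{xy}/E_{yy},\qquad f=Ee_x-tEe_y,\qquad a_{xy}=(E|f|)_y .$$

The vector $g=E|f|-|f|+|Ef-f|$ is nonnegative. Since $f_y=0$, we have $g_y\ge a_{xy}$. Therefore

$$E_{yy}a_{xy}\le(Eg)_y=(R|f|)_y+(E|Ef-f|)_y\le Z_{xy}+tZ_{yy}.$$

Using $Z_{yy}\le2\|Re_y\|\,\|Ee_y\|$ and summing over regular pairs, we obtain

$$\sum a_{xy}^2=O(\|\Delta\|_F^2/h^2)=o(n). \tag{10}$$

For $\alpha,\beta,k\ge0$, we have $\beta|\alpha-k\beta|+\alpha|\beta-k\alpha|\ge(1-k)\alpha\beta$. Apply this with $k=k_{xy}=E_{xy}/\sqrt{E_{xx}E_{yy}}$, $\alpha=E_{xz}/\sqrt{E_{xx}}$ and $\beta=E_{yz}/\sqrt{E_{yy}}$, and sum over $z$. This gives

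$$a_{xy}+a_{yx}\ge(1-k_{xy})(E^2)_{xy}. \tag{11}$$

Ignore indices of mass zero. Put $v_x=\Pi e_x/\sqrt{m_x}$ and $c_{xy}=\langle v_x,v_y\rangle$. For fixed $\gamma>0$, we claim that

$$\sum_{c_{xy}<1-\gamma}\Pi_{xy}^2=o(n). \tag{12}$$

Pairs with an irregular index contribute $o(n)$. So do regular pairs with $k_{xy}\le1-\gamma/2$, by (10), (11) and $\|E^2-\Pi\|_F^2=o(n)$. The remaining pairs have $\Delta_{xy}\ge\frac\gamma3\sqrt{m_xm_y}\ge\frac\gamma3|\Pi_{xy}|$. This proves (12).

Now let $\gamma\to0$ so slowly that the sum in (12) is $o(\gamma n)$. Put $S_x=\{y:c_{xy}\ge1-\gamma\}$. Call $x$ *central* if $v_x$ has squared norm at least $1-\gamma$ on $S_x$. The central indices have mass $n-o(n)$.

Choose a maximal family of central indices with disjoint sets $S_x$, and let $n'$ be its size. Every central $y$ has $c_{xy}\ge1-4\gamma$ for some chosen $x$. Since $\sum_ym_yc_{xy}^2=1$, it follows that $n'\ge n-o(n)$.

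Let the columns of $U$ be the normalized restrictions of the chosen $v_x$ to $S_x$. They are nonnegative, and each column $z$ has $\|\Pi z\|^2\ge1-\gamma$. Hence

$$0\le\|UU^\top-\Pi\|_F^2\le n-(1-2\gamma)n'\le o(n),$$

which also gives $n'=n+o(n)$. ■

### A.4. Proof of Lemma 11

The squared row norms $(J^2)_{xx}$ satisfy $\sum_x((J^2)_{xx}-1)^2=o(n)$. By nonnegativity,

$$\sum_x\sum_{y\ne z}J_{xy}^2J_{xz}^2\le\sum_{y\ne z}(J^2)_{yz}^2=o(n).$$

Hence all but $o(n)$ rows are uniformly within $o(1)$ of a coordinate vector. The exceptional rows have total squared norm $o(n)$. Set these rows and the same columns to zero, and round every other entry to $0$ or $1$. The result is within $o(\sqrt n)$ of $J$, so it has only $o(n)$ zero rows. ■
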